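# Exact Convergence Theory for Distributed Mirror Descent without Separate Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed mirror descent, each agent averages the states of its neighbors and then takes a mirror step. The standard theory of this method assumes separate convexity of the Bregman divergence, which on the whole space holds only for quadratic mirror maps. Yu, Shi and Yuan, who proved high-probability rates under sub-Weibull noise, asked whether this assumption can be removed or relaxed. We determine what must replace it. For an arbitrary mirror map on $\mathbb R^n$, and for Legendre maps with interior solutions, the worst-case error attainable with stepsize $\alpha$ tends to zero with $\alpha$ if and only if the gradient of the map is asymptotically affine. This error is $O(\alpha^\nu)$ if and only if the Hessian is locally $\nu$-Hölder. Some non-increasing stepsize rule attains the rate $O(1/\sqrt T)$ if and only if the Hessian is locally Lipschitz. On compact domains, for maps with Lipschitz gradient, we find the order of the worst-case error for every constant stepsize and horizon. Finally, the classical $p$-norm mirror map fails on a fixed planar problem with three agents, for every stepsize sequence in $(0,1]$.

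## I. Introduction

Mirror descent adapts a first-order method to the geometry of a problem through the choice of a mirror map $\Phi$. For a single agent, strong convexity of $\Phi$ is enough for the rate $O(1/\sqrt T)$ on Lipschitz convex problems [2]. Distributed mirror descent (DMD) inserts an averaging of the agents' states before each mirror step. It has been studied on directed graphs [3], for convergence of the iterates [4], and for online and composite problems [5], [6]. Yu, Shi and Yuan [1] established high-probability rates for its composite version with sub-Weibull noise, time-varying networks and unbounded domains.

These analyses assume that the Bregman divergence is convex in its second argument. This property, called separate convexity, guarantees that averaging does not increase the usual potential. It is restrictive [7], [8], and on $\mathbb R^n$ it forces $\Phi$ to be quadratic (Remark 1). The unconstrained guarantees of [1] therefore concern only Euclidean methods. Removing or relaxing the assumption is posed as an open problem in [1, Section II].

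The available remedies change the algorithm. Distributed dual averaging [9] mixes dual variables. Yuan, Zaheer and Reddi [10] observed that averaging primal states can destroy sparsity and slow federated optimization, and they also move to dual averaging. Most recently, Qiu, Zeng, Mei and Zhang [8] avoided separate convexity by combining dual mixing with a continuity condition on the Hessian. These results do not say for which mirror maps DMD itself works. Necessary and sufficient conditions on the stepsizes are known for a single agent [11], but we know of no such conditions on the mirror map for DMD.

Our contributions are as follows.

- We bound the worst-case error of DMD from above and below by one modulus of $\nabla\Phi$. The bounds characterize the mirror maps for which DMD converges. They also show that the order of accuracy of DMD measures the Hölder regularity of $\nabla^2\Phi$ exactly. No second derivative is assumed in advance.
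- We prove that the optimal rate $O(1/\sqrt T)$ is attainable if and only if $\nabla^2\Phi$ is locally Lipschitz. Necessity holds against all non-increasing stepsize rules, including those tuned to $\Phi$ and $T$. Sufficiency holds with high probability under the noise and network assumptions of [1].
- On compact domains, for maps with Lipschitz gradient, we identify the exact relaxation of separate convexity, including boundary effects.
- We show that the obstruction occurs for $\Phi=\frac12\|\cdot\|_p^2$ with any $1<p<2$. It even affects agents with identical objectives, where independent bounded noise can stall DMD for a time exponential in the number of agents.

**Notation.** The space $\mathbb R^n$ carries a norm $\|\cdot\|$ with closed unit ball $\mathbb B$ and dual norm $\|\cdot\|_*$. We write $[x]_k$ for a coordinate and $a_+=\max\{a,0\}$. For $0<\nu\le1$, the class $C^{2,\nu}_{\rm loc}$ consists of the functions with locally $\nu$-Hölder Hessian. Positive constants $c,C$ may change from line to line. They may depend on the normed space, on $\Phi$, on the compact sets in a statement, and on the parameters in Assumptions 1–3. They never depend on the stepsizes, the horizon, the confidence level or the problem instance.

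## II. Problem setting

Let $\mathcal X\subset\mathbb R^n$ be closed and convex with nonempty interior $U$. Sets such as the simplex are viewed in their affine hull. A network of $m\ge2$ agents solves
$$\min_{x\in\mathcal X}F(x)=\sum_{i=1}^m\big[f_i(x)+\psi_i(x)\big],$$
and $x^*$ denotes a minimizer.

**Definition 1.** A *mirror map* is a continuous, $\sigma$-strongly convex function $\Phi:\mathcal X\to\mathbb R$, differentiable on $U$, such that either $\nabla\Phi(U)=\mathbb R^n$ or $\Phi$ is continuously differentiable on $\mathcal X$. In the first case we call $\Phi$ *Legendre*. Its Bregman divergence is
$$D(x\|y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle .$$

Every mirror map on $\mathcal X=\mathbb R^n$ is Legendre, as is the entropy on the simplex. Let $\Phi^*$ be the conjugate of $\Phi$, with $\Phi=+\infty$ outside $\mathcal X$. Then $\nabla\Phi^*$ is $1/\sigma$-Lipschitz, and $\nabla\Phi(\nabla\Phi^*(z))=z$ whenever $\nabla\Phi^*(z)\in U$.

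We study the iteration of [1], [6], with a common initial point $x_{i,1}=x_1$ and stepsizes $\alpha_t\in(0,1]$:
$$y_{i,t}=\sum_{j=1}^m[W_t]_{ij}x_{j,t},\qquad
x_{i,t+1}=\arg\min_{x\in\mathcal X}\Big\{\langle\widehat g_{i,t},x\rangle+\frac1{\alpha_t}D(x\|y_{i,t})+\psi_i(x)\Big\}.\tag{1}$$
Agent $\ell$ outputs $\widetilde x_\ell^T=\frac1T\sum_{t=1}^Tx_{\ell,t}$. Let $\mathcal F_t$ be the history up to step $t$. We use the noise, network and Lipschitz conditions of [1].

**Assumption 1.** We have $\widehat g_{i,t}=g_{i,t}-\xi_{i,t}$, where $g_{i,t}\in\partial f_i(x_{i,t})$ is $\mathcal F_{t-1}$-measurable and $\mathbb E[\xi_{i,t}\mid\mathcal F_{t-1}]=0$. For some $\theta\ge1/2$ and $\kappa>0$,
$$\mathbb E\big[\exp\big((\|\xi_{i,t}\|_*/\kappa)^{1/\theta}\big)\,\big|\,\mathcal F_{t-1}\big]\le2 .$$

**Assumption 2.** The matrices $W_t$ are deterministic and doubly stochastic. Their diagonal entries and their nonzero entries are at least $\eta$. For each $k\ge0$, the union of the graphs of $W_{kB+1},\dots,W_{(k+1)B}$ is strongly connected.

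**Assumption 3.** The functions $f_i,\psi_i$ are convex and $G$-Lipschitz on $\mathbb R^n$.

We take $\eta\le1/m$, so that exact averaging is an admissible network. Multiplying the objectives and the noise by a constant, and dividing the stepsizes by it, leaves (1) unchanged. We may therefore normalize $G\ge2$ and $\kappa(\log2)^\theta\ge3$. Then every centered noise of norm at most $3$ is admissible.

**Lemma 1** ([12, Lemma 3.2]). Under Assumption 2 there are $\Gamma\ge1$ and $\gamma\in(0,1)$, depending only on $m,\eta,B$, such that $|[W_t\cdots W_s]_{ij}-1/m|\le\Gamma\gamma^{t-s}$ for all $t\ge s$.

Fix $\delta\in(0,1/2)$ and put $L=\log(4/\delta)$. Below, $\mathcal K,\mathcal K',\mathcal K''$ denote nonempty compact convex subsets of $\mathcal X$. In the Legendre case they are required to lie in $U$.

**Definition 2.** An *instance on $\mathcal K$* is a choice of objectives, oracle, network and initial point that satisfies Assumptions 1–3 and has $x_1,x^*\in\mathcal K$. The *worst-case error* $\mathcal E_{\mathcal K}(\alpha_1,\dots,\alpha_T)$ is the infimum of all $\varepsilon$ such that every instance on $\mathcal K$ satisfies
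$$\mathbb P\Big(\max_\ell F(\widetilde x_\ell^T)-F(x^*)\le\varepsilon\Big)\ge1-\delta .$$
For a constant stepsize we write $\mathcal E_{\mathcal K}(\alpha;T)$. We also set
$$\mathcal A_{\mathcal K}(\alpha)=\inf_{T\ge1}\mathcal E_{\mathcal K}(\alpha;T),\qquad
\mathcal E^*_{\mathcal K}(T)=\inf_{1\ge\alpha_1\ge\dots\ge\alpha_T>0}\mathcal E_{\mathcal K}(\alpha_1,\dots,\alpha_T).$$

Thus $\mathcal A_{\mathcal K}(\alpha)$ is the best guarantee available with stepsize $\alpha$, and $\mathcal E^*_{\mathcal K}(T)$ is the best guarantee available in $T$ steps.

**Definition 3.** The *dual length* of a segment $[u,v]\subset U$ is $\|\nabla\Phi(u)-\nabla\Phi(v)\|_*$. Its *midpoint defect* is
$$\Delta(u,v)=\nabla\Phi\Big(\frac{u+v}2\Big)-\frac{\nabla\Phi(u)+\nabla\Phi(v)}2 .$$
For $\mathcal K\subset U$, let $\omega_{\mathcal K}(h)$ be the maximum of $\|\Delta(u,v)\|_*$ over segments in $\mathcal K$ of dual length at most $h$. We call $\nabla\Phi$ *asymptotically affine* if $\omega_{\mathcal K}(h)=o(h)$ as $h\to0$ for every $\mathcal K\subset U$.

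## III. Main results and discussions

We begin with the general bounds.

**Theorem 1.** (i) Let $\Phi$ be any mirror map and let $\mathcal K'\subset\operatorname{int}\mathcal K$. There are $c,h_1>0$ such that, for all $T\ge1$, $\alpha\in(0,1]$ and $h\in(0,h_1]$,
$$\mathcal E_{\mathcal K}(\alpha;T)\ge c\min\Big\{1,\ \frac1{\alpha T}+\alpha+\frac{\omega_{\mathcal K'}(\alpha)}\alpha\Big\},\tag{2}$$
$$\mathcal E^*_{\mathcal K}(T)\ge c\min\Big\{\sqrt h,\ \sqrt{\omega_{\mathcal K'}(h)},\ \frac1{hT}\Big\}.\tag{3}$$
(ii) Let $\Phi$ be Legendre with asymptotically affine gradient. For every $\mathcal K$ there are $\mathcal K''$, $c$ and $C$ such that
$$\mathcal E_{\mathcal K}(\alpha;T)\le\frac C{\alpha T}\qquad\text{whenever}\qquad L^{4\theta}\,T\big(\alpha^2+\omega_{\mathcal K''}(\alpha)\big)\le c.\tag{4}$$

In the setting of (ii), take the largest $T$ allowed by (4). For small $\alpha$ this gives
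$$c\Big(\alpha+\frac{\omega_{\mathcal K'}(\alpha)}\alpha\Big)\le\mathcal A_{\mathcal K}(\alpha)\le CL^{4\theta}\Big(\alpha+\frac{\omega_{\mathcal K''}(\alpha)}\alpha\Big).\tag{5}$$
Our main result follows from these estimates.

**Theorem 2.** Let $\Phi$ be Legendre, for example any differentiable strongly convex function on $\mathbb R^n$.

(a) $\mathcal A_{\mathcal K}(\alpha)\to0$ as $\alpha\to0$ for every $\mathcal K$ if and only if $\nabla\Phi$ is asymptotically affine.

(b) For $0<\nu\le1$, $\mathcal A_{\mathcal K}(\alpha)=O(\alpha^\nu)$ for every $\mathcal K$ if and only if $\Phi\in C^{2,\nu}_{\rm loc}(U)$.

(c) $\mathcal E^*_{\mathcal K}(T)=O(1/\sqrt T)$ for every $\mathcal K$ if and only if $\Phi\in C^{2,1}_{\rm loc}(U)$. In that case a constant stepsize gives error at most $C(\log\frac4\delta)^{2\theta}/\sqrt T$.

Three examples on the real line show where these thresholds lie.

- For $\Phi(x)=x^2/2+\epsilon x_+^2$, we have $\omega(h)\asymp h$ near the origin. The worst-case error with a constant stepsize stays bounded away from zero, however small $\epsilon>0$ is.
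- For $\Phi(x)=x^2/2+|x|^{2+\nu}$ with $0<\nu<1$, we have $\omega(h)\asymp h^{1+\nu}$ near the origin. The best constant stepsize has rate exactly $T^{-\nu/(1+\nu)}$. By (3), no non-increasing rule improves on $T^{-(1+\nu)/(3+\nu)}$.
- Every $C^2$ map satisfies (a), but so do some much rougher maps. On the line, (a) says that $\Phi'$ is locally a symmetric homeomorphism in the sense of [13]. Such functions can be singular [14], and adding the identity to one gives a strongly convex example.

On a compact domain, a defect near the boundary can be harmless, so the relevant quantity is one-sided. Define
$$J(h)=\max\Big\{D\Big(x\Big\|\frac{u+v}2\Big)-\frac{D(x\|u)+D(x\|v)}2\ :\ x,u,v\in\mathcal X,\ \|u-v\|\le h\Big\}.$$
Then $J\ge0$, and separate convexity is the condition $J\equiv0$.

**Theorem 3.** Let $\mathcal X$ be compact and let $\nabla\Phi$ be Lipschitz on $\mathcal X$. For all $\alpha\in(0,1]$ and $T\ge1$,
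$$c\,\mathcal R\le\mathcal E_{\mathcal X}(\alpha;T)\le CL^{2\theta}\,\mathcal R,\qquad
\mathcal R=\min\Big\{1,\ \frac1{\alpha T}+\alpha+\frac{J(\alpha)}\alpha\Big\}.$$

With $\alpha=1/\sqrt T$, the worst-case error therefore tends to zero exactly when $J(h)=o(h)$. It is $O(1/\sqrt T)$ exactly when $J(h)=O(h^2)$. The latter means that, for some $K$, the function $D(x\|\cdot)+K\|\cdot\|_2^2$ is convex for every $x$. So separate *weak* convexity is the exact replacement for the usual assumption in this setting.

A global regularity bound also preserves the rates in $T$ obtained in [1], on any domain and without tuning.

**Theorem 4.** Let $\nabla^2\Phi$ be Lipschitz on $\mathcal X$. For any deterministic stepsizes and any instance on $\mathcal K$, with probability at least $1-\delta$,
$$\max_\ell\sum_{t=1}^T\alpha_t\big[F(x_{\ell,t})-F(x^*)\big]\le CL^{4\theta}\Big(1+\sum_{t=1}^T\alpha_t^2\Big)^2 .$$
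In particular, $\alpha_t=1/\sqrt{t+1}$ gives error $O(L^{4\theta}(\log T)^2/\sqrt T)$.

The hard instances in Theorem 1 depend on the stepsizes. For the $p$-norm mirror map, one instance defeats all stepsizes.

**Theorem 5.** Let $1<p<2$ and $\Phi=\frac12\|\cdot\|_p^2$ on $(\mathbb R^2,\|\cdot\|_p)$. Take $x_1=0$, $\psi_i=0$ and exact averaging. There is $c_p>0$, depending only on $p$, with the following properties.

(i) There is a noise-free instance with $m=3$ such that, for every stepsize sequence in $(0,1]$, every convex combination $x$ of the iterates satisfies $(F(x)-F(x^*))/m\ge c_p$.

(ii) For every $m$ there is an instance with identical objectives and independently sampled bounded noise such that, with probability at least $1-e^{-c_pm}$, the same conclusion holds for the first $e^{c_pm}$ iterations.

The local objective and oracle in (ii) do not depend on $m$. An agent that ignored the network would reach expected error $\varepsilon$ in $O(\varepsilon^{-2})$ steps.

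**Remark 1.** Let $y=\sum_ja_jx_j$ be a convex combination and put $e=\nabla\Phi(y)-\sum_ja_j\nabla\Phi(x_j)$. The three-point identity gives
$$D(x\|y)-\sum_ja_jD(x\|x_j)=\langle e,y-x\rangle-\sum_ja_jD(y\|x_j).\tag{6}$$
If $\mathcal X=\mathbb R^n$ and the left side is nonpositive for all $x$, then $e=0$. Hence separate convexity makes $\nabla\Phi$ affine; compare [7]. Theorem 2(a) shows that convergence requires an asymptotic form of the same property.

**Remark 2.** All our lower bounds use exact averaging, so extra communication rounds cannot remove them. The bound (2) and the lower bound in Theorem 3 use no noise. The proof of (3) uses bounded noise that is correlated across agents, as Assumption 1 permits.

## IV. Preliminary lemmas and basic estimates

Put $\bar\gamma=(1+\gamma)/2$ and
$$\zeta_t=1+\max_i\|\xi_{i,t}\|_*,\qquad Z_t=\sum_{s<t}\bar\gamma^{\,t-1-s}\alpha_s\zeta_s,\qquad V_t=\sum_iD(x^*\|x_{i,t}).$$
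Young's convolution inequality gives
$$\sum_{t\le T}Z_t^k\le C\sum_{t\le T}(\alpha_t\zeta_t)^k,\qquad k\in\{2,4\}.\tag{7}$$

**Lemma 2.** Suppose $v_{i,t+1}=\sum_j[W_t]_{ij}v_{j,t}+p_{i,t}$ and all $v_{i,1}$ are equal. With $C_0=2m\Gamma/\gamma$, in any norm,
$$\max_{i,j}\|v_{i,t}-v_{j,t}\|\le C_0\sum_{s<t}\gamma^{t-1-s}\max_i\|p_{i,s}\|.$$

*Proof.* Unroll the recursion. The initial vectors cancel in the difference. For $s\le t-2$, Lemma 1 shows that the coefficients of $p_{k,s}$ at two agents differ by at most $2\Gamma\gamma^{t-2-s}$. The term $s=t-1$ contributes at most $2\max_i\|p_{i,t-1}\|$. ∎

**Lemma 3.** For every agent $\ell$,
$$\alpha_t[F(x_{\ell,t})-F(x^*)]+V_{t+1}-V_t\le\mathcal J_t+N_t+C(Z_t^2+\alpha_t^2\zeta_t^2),\tag{8}$$
where
$$N_t=\alpha_t\sum_i\langle\xi_{i,t},y_{i,t}-x^*\rangle,\qquad
\mathcal J_t=\sum_i\Big[D(x^*\|y_{i,t})-\sum_j[W_t]_{ij}D(x^*\|x_{j,t})\Big].$$
Moreover, with $e_{i,t}=\nabla\Phi(y_{i,t})-\sum_j[W_t]_{ij}\nabla\Phi(x_{j,t})$,
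$$\mathcal J_t\le C\sqrt{V_t}\,\max_i\|e_{i,t}\|_*,\qquad |N_t|\le C\sqrt{V_t}\,\alpha_t\zeta_t.\tag{9}$$

*Proof.* Fix $i,t$ and write $y=y_{i,t}$ and $x^+=x_{i,t+1}$. For some $s\in\partial\psi_i(x^+)$,
$$\langle\alpha_t(\widehat g_{i,t}+s)+\nabla\Phi(x^+)-\nabla\Phi(y),\,x-x^+\rangle\ge0\qquad(x\in\mathcal X).\tag{10}$$
Taking $x=y$ gives $\|x^+-y\|\le C\alpha_t\zeta_t$. By Lemma 2, the states at time $t$ have diameter at most $CZ_t$. Taking $x=x^*$ gives
$$\alpha_t\langle\widehat g_{i,t}+s,x^+-x^*\rangle\le D(x^*\|y)-D(x^*\|x^+).$$
The inner product on the left equals
$$\langle g_{i,t},x_{i,t}-x^*\rangle+\langle s,x^+-x^*\rangle+\langle g_{i,t},y-x_{i,t}\rangle+\langle\widehat g_{i,t},x^+-y\rangle-\langle\xi_{i,t},y-x^*\rangle .$$
By convexity and Assumption 3, this is at least
$$(f_i+\psi_i)(x_{\ell,t})-(f_i+\psi_i)(x^*)-\langle\xi_{i,t},y-x^*\rangle-C(Z_t+\alpha_t\zeta_t^2).$$
Sum over $i$ and use double stochasticity to obtain (8). Strong convexity gives $\|y_{i,t}-x^*\|\le\sqrt{2V_t/\sigma}$, which together with (6) proves (9). ∎

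The next lemma passes from midpoints to arbitrary averages. Its two-point step is the classical argument for approximately midconvex functions [15].

**Lemma 4.** (a) Write $\omega=\omega_{\mathcal K}$. Suppose $\omega(h)\le\epsilon h$ for all $h\le h_0$, where $\epsilon\le1/(8m)$. Then
$$\omega(\lambda h)\le4\lambda^4\omega(h)\qquad(\lambda\ge1,\ \lambda h\le h_0).\tag{11}$$
If $x_1,\dots,x_m\in\mathcal K$ and the points $\nabla\Phi(x_j)$ have diameter $d\le h_0/4$, then every convex combination satisfies
$$\Big\|\nabla\Phi\Big(\sum_ja_jx_j\Big)-\sum_ja_j\nabla\Phi(x_j)\Big\|_*\le2m\,\omega(4d).\tag{12}$$
(b) In the setting of Theorem 3, $J(\lambda h)\le4\lambda^2J(h)$ for $\lambda\ge1$. If $x_1,\dots,x_m$ have diameter $d$, the left side of (6) is at most $2mJ(d)$.

*Proof.* For a continuous map $P$ on $[0,1]$, put
$$P[s,t]=P\big(\tfrac{s+t}2\big)-\tfrac12\big(P(s)+P(t)\big),\qquad \widetilde P(t)=P(t)-(1-t)P(0)-tP(1).$$
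Direct expansion gives
$$P[0,1]=P[0,\tfrac12]+2P[\tfrac14,\tfrac34]+P[\tfrac12,1],\tag{13}$$
$$\widetilde P(t)=\tfrac12\widetilde P(2t)+P[0,2t]\qquad(t\le\tfrac12).\tag{14}$$
A symmetric version of (14) holds for $t\ge\frac12$.

(a) Let $P$ be $\nabla\Phi$ along a segment of dual length at most $h\le h_0$. Bisection multiplies dual length by at most $\frac12+\epsilon\le\frac9{16}$. Since $2(9/16)^2<1/\sqrt2$, the three segments on the right of (13) have dual length at most $h/\sqrt2$. Thus $\omega(h)\le4\omega(h/\sqrt2)$, and iteration gives (11).

Now let $h\le h_0/2$. The piecewise affine interpolants of $P$ on the dyadic grids of levels $k$ and $k+1$ differ by at most $\epsilon(\frac12+\epsilon)^kh$. Summing over $k$ gives $\max\|\widetilde P\|_*\le h$. Every subsegment containing an endpoint therefore has dual length at most $2h$. Identity (14) now gives $\max\|\widetilde P\|_*\le2\omega(2h)$.

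Form the convex combination in (12) by adding one point at a time. While the accumulated defect is at most $d$, the next segment has dual length at most $2d$, so the defect grows by at most $2\omega(4d)$. Since $2m\omega(4d)\le8m\epsilon d\le d$, the induction closes.

(b) Let $P$ be $D(x\|\cdot)$ along a segment. Identity (13) gives $J(2h)\le4J(h)$, which implies the first claim. On a segment of length at most $d$, (14) gives $\max\widetilde P\le2J(d)$. Adding one point at a time proves the second claim. ∎

**Lemma 5.** For $0<\nu\le1$, we have $\Phi\in C^{2,\nu}_{\rm loc}(U)$ if and only if $\omega_{\mathcal K}(h)=O(h^{1+\nu})$ for every $\mathcal K\subset U$.

*Proof.* A segment of dual length $h$ has length at most $h/\sigma$. Taylor's formula therefore proves the forward implication.

Conversely, suppose $\omega_{\mathcal K}(h)\le Kh^{1+\nu}$ for $h\le h_0$, where $Kh_0^\nu\le1/4$. We first show that $\nabla\Phi$ is locally Lipschitz. By uniform continuity, for every small $r>0$, segments in $\mathcal K$ of length at most $r$ have dual length at most $h_0$.

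Let $x+r\mathbb B\subset\mathcal K$ and $0<\|v\|\le r$. Choose $k\ge0$ with $2^k\|v\|\in(r/2,r]$, and let $l_j$ be the dual length of $[x,x+2^{k-j}v]$. Then $l_0\le h_0$ and $l_{j+1}\le l_j(\frac12+Kl_j^\nu)$. Hence $l_j\le(3/4)^jh_0$, and
$$l_k\le2^{-k}h_0\prod_{j\ge0}\big(1+2Kh_0^\nu(3/4)^{j\nu}\big)\le C\|v\|/r .$$
So $\nabla\Phi$ is locally Lipschitz on $U$. Applying the hypothesis again gives, locally uniformly,
$$\|\nabla\Phi(x+v)+\nabla\Phi(x-v)-2\nabla\Phi(x)\|_*\le C\|v\|^{1+\nu}.$$
This estimate survives multiplication by a smooth cutoff, because $\nabla\Phi$ is locally Lipschitz. For $\nu<1$, a bounded continuous function with second differences $O(\|v\|^{1+\nu})$ has a $\nu$-Hölder derivative [16, Chapter V, Section 4]. For $\nu=1$, the estimate bounds all second directional derivatives in the sense of distributions, so the derivative is Lipschitz. ∎

**Lemma 6.** Let $a_t\ge0$ be deterministic and $k\in\{2,4\}$. Let $Y_t$ be martingale differences with $|Y_t|\le a_t\zeta_t$. Each of the following holds with probability at least $1-\delta/2$:
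$$\sum_{t\le T}a_t\zeta_t^k\le CL^{k\theta}\sum_{t\le T}a_t,\qquad
\max_{S\le T}\Big|\sum_{t\le S}Y_t\Big|\le CL^{2\theta}\Big(\sum_{t\le T}a_t^2\Big)^{1/2}.$$

*Proof.* Write $|Y|_r=(\mathbb E|Y|^r)^{1/r}$. Assumption 1 gives $|\zeta_t|_r\le Cr^\theta$ for $r\ge1$; see [1, Lemma 6]. Markov's inequality gives $\mathbb P(|Y|>e|Y|_L)\le e^{-L}\le\delta/2$. The first claim follows from Minkowski's inequality. For the second, use Doob's inequality and the martingale inequality $|\sum Y_t|_r^2\le(r-1)\sum|Y_t|_r^2$, valid for $r\ge2$ [17]. Take $r=L$ and note that $\theta+\frac12\le2\theta$. ∎

## V. Deriving core upper and lower bounds

### A. High-probability upper bound

The gradient of $\Phi$ need not be Lipschitz, so Lemma 2 for the states does not give the required agreement of their dual images. We prove that agreement together with boundedness of the iterates.

**Proposition 1.** Statement (ii) of Theorem 1 holds.

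*Proof.* **Localization.** Put $\bar V=1+m\max_{x,x'\in\mathcal K}D(x\|x')$ and choose $r>0$ with $\mathcal K+r\mathbb B\subset U$. The inequalities $D(x+rv\|y)\ge0$ for $v\in\mathbb B$ imply
$$D(x\|y)\ge r\|\nabla\Phi(y)\|_*-C\qquad(x\in\mathcal K,\ y\in U).$$
Thus $V_t\le\bar V$ confines all $\nabla\Phi(x_{i,t})$ to a fixed closed ball. Let $\mathcal K''\subset U$ be the convex hull of the image of this ball under $\nabla\Phi^*$, and write $\omega=\omega_{\mathcal K''}$. Set $\epsilon=(1-\gamma)/(16mC_0)$ and choose $h_0$ with $\omega(h)\le\epsilon h$ for $h\le h_0$.

In the Legendre case $x_{i,t+1}\in U$, so (10) gives
$$\nabla\Phi(x_{i,t+1})=\sum_j[W_t]_{ij}\nabla\Phi(x_{j,t})+e_{i,t}-\alpha(\widehat g_{i,t}+s_{i,t}),\qquad\|s_{i,t}\|_*\le G.$$
By Lemma 2, the diameter of the points $\nabla\Phi(x_{i,t})$ is at most $b_t$, where $b_1=0$ and, for a constant $C_1$,
$$b_{t+1}=\gamma b_t+C_0\max_i\|e_{i,t}\|_*+C_1\alpha\zeta_t .$$

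**The noise event.** By Lemma 6 and (9), with probability at least $1-\delta$,
$$\sum_{t\le T}\zeta_t^4\le CL^{4\theta}T,\qquad\max_{S\le T}\Big|\sum_{t\le S}N_t\mathbf 1_{\{V_t\le\bar V\}}\Big|\le CL^{2\theta}\alpha\sqrt T .$$
We work on this event. By (7) and the condition in (4), $\sum_{t\le T}Z_t^4\le Cc$. Taking $c$ small ensures $C_1Z_t\le h_0/4$ for all $t\le T$.

**Induction.** Suppose $V_t\le\bar V$ for all $t\le S$, which is true for $S=1$. The states up to time $S$ then lie in $\mathcal K''$. If $b_t\le C_1Z_t$ at such a time, (12) gives $\|e_{i,t}\|_*\le8m\epsilon b_t$, and so
$$b_{t+1}\le\bar\gamma b_t+C_1\alpha\zeta_t\le C_1Z_{t+1}.$$
Hence $b_t\le C_1Z_t$ for all $t\le S$. Now (12) and (11) yield
$$\|e_{i,t}\|_*\le2m\,\omega(4C_1Z_t)\le C\big(1+Z_t^4/\alpha^4\big)\omega(\alpha).$$
Sum (8) over $t\le S$ and use (7) and (9):
$$\alpha\sum_{t\le S}[F(x_{\ell,t})-F(x^*)]+V_{S+1}\le V_1+CL^{4\theta}T\big(\alpha^2+\omega(\alpha)\big)+CL^{2\theta}\alpha\sqrt T .$$
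The right side is at most $V_1+C(c+\sqrt c)\le\bar V$ for small $c$. This closes the induction. At $S=T$, convexity gives $F(\widetilde x_\ell^T)-F(x^*)\le\bar V/(\alpha T)$ for every $\ell$. ∎

### B. Noise-free lower bounds

In the rest of this section, $[W_t]_{ij}=1/m$ and $\psi_i=0$. All agents then have the same average $y_t$, and
$$x_{i,t+1}=\nabla\Phi^*\big(\nabla\Phi(y_t)-\alpha_t\widehat g_{i,t}\big).$$

Choose $\rho>0$ with $\mathcal K'+2\rho\mathbb B\subset\operatorname{int}\mathcal K$ and put $s_0=\min\{1,\sigma\rho\}$. For $y\in\mathcal K'+\rho\mathbb B$ and $\|w\|_*=1$, define
$$x(s)=\nabla\Phi^*(\nabla\Phi(y)+sw),\qquad\varphi(s)=\langle w,x(s)\rangle,\qquad|s|\le s_0.\tag{15}$$
This curve lies in $\operatorname{int}\mathcal K$ and is injective. By strong convexity, $\varphi$ is strictly increasing and $1/\sigma$-Lipschitz. If $y_t=x(s)$ and $\widehat g_{i,t}=\lambda w$, then $x_{i,t+1}=x(s-\alpha_t\lambda)$.

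**Proposition 2.** For non-increasing stepsizes, $\mathcal E=\mathcal E_{\mathcal K}(\alpha_1,\dots,\alpha_T)$ satisfies
$$\mathcal E\ge c\min\Big\{1,\frac1{\sum_t\alpha_t}\Big\},\qquad\mathcal E\ge c\,\frac kT\,\alpha_k\quad(2\le k\le T).\tag{16}$$

*Proof.* Fix one curve (15). For the first bound, start at $x(0)$ and take
$$f_i(x)=\varepsilon\max\{\langle w,x\rangle,\varphi(-s_0)\},\qquad\varepsilon=\min\Big\{1,\frac{s_0}{2\sum_t\alpha_t}\Big\}.$$
The point $x(-s_0)$ is optimal, but the parameter of the iterates never falls below $-s_0/2$. The error is at least $m\varepsilon[\varphi(-s_0/2)-\varphi(-s_0)]$.

For the second bound, choose $s_1\in(-s_0,0)$ at which $\varphi$ has a positive derivative. Such a point exists because $\varphi$ is Lipschitz and strictly increasing. Then $\varphi(s_1+s)-\varphi(s_1)\ge cs$ for $0\le s\le s_0$. Start at $x(s_1)$ and take $f_i(x)=s_0|\langle w,x\rangle-\varphi(s_1)|$.

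At odd times $t<T$, let the oracle return the subgradient $-s_0(\alpha_{t+1}/\alpha_t)w$. The state is then $x(s_1)$ at odd times and $x(s_1+s_0\alpha_t)$ at even times $t$. The error is at least $(c/T)\sum_{t\text{ even}}\alpha_t\ge ck\alpha_k/(3T)$. ∎

We next turn a midpoint defect into a point at which the network is stuck. For $0<h\le s_0$, put $\widehat\omega=\min\{h,\omega_{\mathcal K'}(h)\}$ and suppose $\widehat\omega>0$. There are $u,v\in\mathcal K'+\rho\mathbb B$ such that $[u,v]$ has dual length at most $h$ and $\|\Delta(u,v)\|_*=\widehat\omega$.

To see this, take a maximizing pair in Definition 3 and move $v$ to $u$ along the image of the dual segment under $\nabla\Phi^*$. The moving point stays within $h/\sigma\le\rho$ of $u$, and the defect tends continuously to zero. The intermediate value theorem gives the pair.

Set $y=(u+v)/2$, $w=\Delta(u,v)/\widehat\omega$ and
$$a_1=\nabla\Phi(y)-\nabla\Phi(u),\qquad a_2=\nabla\Phi(y)-\nabla\Phi(v),\qquad a_3=\dots=a_m=0.$$
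Then
$$\|a_i\|_*\le\tfrac32h,\qquad\sum_ia_i=2\widehat\omega w,\qquad\|u-y\|=\|v-y\|\le\frac h{2\sigma}.\tag{17}$$
These vectors have the following property.

> **(P)** If $y_t=y$ and the vectors $\alpha_t\widehat g_{i,t}$ are $a_1,\dots,a_m$ in any order, the next states are $u,v,y,\dots,y$ in that order. Hence $y_{t+1}=y$.

**Proposition 3.** For $\alpha\le s_0$ and all $T$, we have $\mathcal E_{\mathcal K}(\alpha;T)\ge\rho\min\{1,\omega_{\mathcal K'}(\alpha)/\alpha\}$.

*Proof.* We may assume $\omega_{\mathcal K'}(\alpha)>0$. Use the construction above with $h=\alpha$ and start at $y$. Let $f_i=0$ for $i\ge3$, and put
$$f_1(x)=\frac{\langle a_1,x-y\rangle}\alpha,\qquad f_2(x)=\frac1\alpha\max\big\{\langle a_2,x-y\rangle,\ -\langle a_1,x-y\rangle-2\widehat\omega\rho\big\}.$$
These functions are $\frac32$-Lipschitz. Their sum is $F(x)=(2\widehat\omega/\alpha)\max\{\langle w,x-y\rangle,-\rho\}$, which has a minimizer in $y+\rho\mathbb B\subset\mathcal K$.

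The ball $y+\frac\rho2\mathbb B$ contains $u$ and $v$, and on it $\nabla f_i=a_i/\alpha$. By (P), all iterates stay in this ball. There $F-F(x^*)\ge\rho\widehat\omega/\alpha$. ∎

### C. Lower bound for all non-increasing stepsizes

When the stepsize varies, we apply (P) at random times. A martingale brings the network to $y$ during the initial period of large steps.

**Proposition 4.** There is $h_1>0$ such that (3) holds for all $h\le h_1$ and $T\ge1$.

*Proof.* **Parameters.** Put $b=s_0/21$ and $A=4430$. By compactness there is $c_0>0$ such that every curve (15) satisfies
$$\varphi(0)-\varphi(-b/2)\ge c_0,\qquad\varphi(-b/2)-\varphi(-b)\ge c_0.$$
Set $h_1=\min\{s_0,2\sigma c_0\}$ and fix $\beta>0$ with
$$\beta\le b/2,\qquad m\beta^2(A+1)\le b,\qquad\beta s_0/\sigma\le c_0/2.$$
For $h\le h_1$, construct $\widehat\omega,u,v,y,w$ as above. There is nothing to prove if $\widehat\omega=0$. Put
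$$\mu=\min\Big\{\sqrt{\widehat\omega},\frac1{hT}\Big\},\qquad\varepsilon=\beta\mu,\qquad\bar\alpha=\frac{2\widehat\omega}{m\varepsilon}.$$
We must show that every non-increasing stepsize sequence has worst-case error at least $c\mu$.

Let $k$ be the number of steps with $\alpha_t>\bar\alpha$. If $T<2/\beta$, the first bound in (16) suffices. If $T\ge2/\beta$ and $k\ge\beta T$, the second gives $\mathcal E\ge c\beta\bar\alpha\ge c\mu$. So assume $k<\beta T$. Using the curve (15) for this $y$ and $w$, give every agent the objective
$$f_i(x)=\varepsilon\max\{\langle w,x\rangle,\varphi(-b)\}.$$

**Reaching $y$ at time $k+1$.** Put $r_t=\varepsilon\sum_{l=t}^k\alpha_l$. For $t\le k$,
$$\varepsilon\alpha_t\le\varepsilon\alpha_t^2/\bar\alpha\le m\beta^2\alpha_t^2.$$
If $\sum_{t\le k}\alpha_t^2<A$, then $r_1\le b$. Starting at $x(r_1)$ without noise brings all agents to $x(0)=y$ at time $k+1$.

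Otherwise choose $j$ with $A\le\sum_{t=j}^k\alpha_t^2\le A+1$, so that $r_j\le b$. Start at the minimizer $x(-b)$ and return the zero subgradient before time $j$. For $j\le t\le k$, write the common state as $x(s_t)$ and put $Q_t=r_t-s_t$. Use the subgradient $\varepsilon w\mathbf 1_{\{s_t>-b\}}$.

Add a common noise that shifts $s_t$ by $\pm n_t$ with equal probabilities, where $n_t=\min\{b\alpha_t,Q_t\}$. Its norm is at most $b$. Switch it off at the time $\tau$, defined as the first $t\ge j$ such that $Q_t=0$, $Q_t\ge20b$ or $t=k+1$. For $t<\tau$,
$$Q_{t+1}=Q_t\mp n_t-\varepsilon\alpha_t\mathbf 1_{\{s_t\le-b\}}.$$
If $s_t\le-b$, then $Q_t\ge b+\varepsilon\alpha_t$. Thus $Q_t$, stopped at $\tau$, is a supermartingale with values in $[0,21b]$, and $Q_j\le2b$. In particular $|s_t|\le s_0$. The maximal inequality gives $\mathbb P(Q_\tau\ge20b)\le1/10$.

Before $\tau$, the conditional expected increment of $(21b-Q_t)^2$ is at least $n_t^2$. Hence $\mathbb E\sum_{j\le t<\tau}n_t^2\le441b^2$. At a step with $n_t<b\alpha_t$, we have $s_t>-b$, and $Q_t$ jumps to zero with probability $1/2$. The expected number of such steps is at most $2$. Therefore
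$$\mathbb E\sum_{j\le t<\tau}\alpha_t^2\le443,\qquad\mathbb P(\tau=k+1)\le\frac{443}A=\frac1{10}.$$
Zero is absorbing for $Q_t$, so all agents are at $y$ at time $k+1$ with probability at least $4/5$. On the complementary event we use no further noise.

**Staying near $y$.** At times $t>k$ with $\alpha_t\ge h$, define the oracle as follows. With probability $\alpha_t/\bar\alpha$, distribute $a_1/\alpha_t,\dots,a_m/\alpha_t$ among the agents in uniformly random order. Otherwise give every agent zero. By (P), the average stays at $y$ and all states lie in $\{u,v,y\}$.

By (17), these three points satisfy $\langle w,x\rangle\ge\varphi(0)-c_0\ge\varphi(-b/2)$, so the true gradient there is $\varepsilon w$. The oracle is unbiased, because its mean is $2\widehat\omega w/(m\bar\alpha)=\varepsilon w$. Its noise has norm at most $\frac32+\varepsilon\le3$.

At the remaining times, where $t>k$ and $\alpha_t<h$, use no noise. The parameter $s$ then decreases by at most $\varepsilon hT\le\beta\le b/2$ in total.

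**The error.** With probability at least $4/5$, we have $\langle w,x_{\ell,t}\rangle\ge\varphi(-b/2)$ for $t>k$ and $\langle w,x_{\ell,t}\rangle\ge\varphi(-s_0)$ for $t\le k$. Consequently
$$\langle w,\widetilde x_\ell^T\rangle\ge\varphi(-b/2)-\beta s_0/\sigma\ge\varphi(-b)+c_0/2.$$
The error is then at least $m\varepsilon c_0/2\ge c\mu$. Since $\delta<1/2$, the claim follows. ∎

## VI. Proofs of main theorems

*Proof of Theorem 1.* Propositions 1 and 4 give (4) and (3). For a constant stepsize, Proposition 2 gives the lower bounds $c\min\{1,1/(\alpha T)\}$ and $c\alpha$; when $T=1$, the first implies the second. Proposition 3 supplies the remaining term of (2) if $\alpha\le s_0$. If $\alpha>s_0$, the bound $c\alpha$ already implies (2). ∎

*Proof of Theorem 2.* Every $\mathcal K'\subset U$ lies in the interior of some $\mathcal K\subset U$. By (2),
$$\mathcal A_{\mathcal K}(\alpha)\ge c\min\{1,\omega_{\mathcal K'}(\alpha)/\alpha\}.$$
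This proves necessity in (a), and with Lemma 5 it proves necessity in (b). Sufficiency in (a) and (b) follows from (5) and Lemma 5.

For (c), first let $\Phi\in C^{2,1}_{\rm loc}(U)$. Then $\omega_{\mathcal K''}(h)\le Ch^2$. The stepsize $\alpha=c'L^{-2\theta}T^{-1/2}$, with $c'$ small, satisfies the condition in (4) and gives the stated rate.

Conversely, suppose $\mathcal E^*_{\mathcal K}(T)\le M/\sqrt T$ for all large $T$. Let $c$ be the constant in (3), and for small $h$ take $T=\lfloor(c/(2Mh))^2\rfloor$. Then $c/(hT)\ge2M/\sqrt T$, so (3) forces
$$\min\{h,\omega_{\mathcal K'}(h)\}\le\frac{M^2}{c^2T}=O(h^2).$$
Hence $\omega_{\mathcal K'}(h)=O(h^2)$ for every $\mathcal K'$, and Lemma 5 applies. ∎

*Proof of Theorem 3.* The states at time $t$ have diameter at most $CZ_t$. Lemma 4(b) therefore gives $\mathcal J_t\le C(1+Z_t^2/\alpha^2)J(\alpha)$. By compactness, $V_t\le C$. Sum (8) and apply (7), (9) and Lemma 6. With probability at least $1-\delta$,
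$$\alpha T\big[F(\widetilde x_\ell^T)-F(x^*)\big]\le CL^{2\theta}\big(1+TJ(\alpha)+T\alpha^2+\alpha\sqrt T\big)$$
for all $\ell$. The upper bound follows, since $\alpha\sqrt T\le1+T\alpha^2$ and the error is always at most $C$.

For the lower bound, Proposition 2 gives the terms $1/(\alpha T)$ and $\alpha$. Let $L_\Phi\ge1$ be a Lipschitz constant of $\nabla\Phi$, and let $x,u,v$ attain $J(\alpha/L_\Phi)$. Start at $y=(u+v)/2$ with exact averaging and $\psi_i=0$. Give agents 1 and 2 the linear objectives with gradients
$$\frac{\nabla\Phi(y)-\nabla\Phi(u)}\alpha\qquad\text{and}\qquad\frac{\nabla\Phi(y)-\nabla\Phi(v)}\alpha,$$
and give the other agents zero objectives. These gradients have norm at most $1/2$.

The two agents move to $u$ and $v$ at every step, even if these are boundary points, because the gradients of their subproblems vanish there. The average remains $y$. By linearity of $F$ and (6),
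$$\max_\ell F(\widetilde x_\ell^T)-F(x^*)\ge F(y)-F(x)=\frac2\alpha\langle\Delta(u,v),y-x\rangle\ge\frac2\alpha J(\alpha/L_\Phi).$$
Lemma 4(b) bounds the last expression below by $cJ(\alpha)/\alpha$. ∎

*Proof of Theorem 4.* Taylor's formula gives $\|e_{i,t}\|_*\le CZ_t^2$. As in [1], [18], we normalize by a running maximum, here $R_t=\max_{s\le t}\sqrt{1+V_s}$. Divide (8) by $R_t$, use (7) and (9), and sum by parts. Since $R_t$ is non-decreasing, for every $S\le T$,
$$\sum_{t\le S}\frac{\alpha_t[F(x_{\ell,t})-F(x^*)]}{R_t}+\frac{1+V_{S+1}}{R_S}\le\mathcal B,$$
where
$$\mathcal B=R_1+C\sum_{t\le T}\alpha_t^2\zeta_t^2+\max_{S\le T}\Big|\sum_{t\le S}\frac{N_t}{R_t}\Big|.$$
Induction gives $R_S\le\mathcal B$ for all $S\le T$, so the weighted sum of errors is at most $\mathcal B^2$. By Lemma 6, $\mathcal B\le CL^{2\theta}(1+\sum_t\alpha_t^2)$ with probability at least $1-\delta$. For the last assertion, divide by $T\alpha_T$ and use convexity. ∎

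*Proof of Theorem 5.* The construction uses skewed gradients, as do the counterexamples to sign-based gradient methods in [19]. Let $q=p/(p-1)>2$. The map $\Phi$ is $(p-1)$-strongly convex. Its gradient preserves coordinate signs, $\|\nabla\Phi(y)\|_q=\|y\|_p$, and
$$[\nabla\Phi^*(z)]_k=\|z\|_q^{2-q}\operatorname{sign}([z]_k)\,|[z]_k|^{q-1}.\tag{18}$$
Choose $a\in(1,2)$ with $a^{q-1}>2$. By continuity there are $\tau\in(0,1/3)$ and $\chi>1$ with
$$\tau a^{q-1}\ge(1-\tau)\chi^{q-2}.\tag{19}$$
Put $\lambda=\min\{1/2,(\chi-1)/3\}$. Choose $H$ so large that $r>2$ and $(r+2)/(r-2)\le\chi$ whenever $r\ge H-4/(p-1)$. Define
$$f^A(x)=-a\lambda[x]_1+(H-[x]_2)_+,\qquad f^B(x)=\lambda\big|[x]_1+1\big|+(H-[x]_2)_+.$$
We use subgradients whose second coordinate is $-\mathbf 1_{\{[x]_2<H\}}$. Their $q$-norms are at most $2$.

In (i), one agent has $f^A$ and two have $f^B$. In (ii), every agent has $(f^A+2f^B)/3$ and independently samples a subgradient of $f^A$ with probability $1/3$, and of $f^B$ otherwise. In both cases $F/m=(f^A+2f^B)/3$ is minimized at $x^*=(-1,H)$, and
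$$\frac{F(x)-F(x^*)}m\ge\frac{\lambda(2-a)}6\qquad\text{whenever }[x]_1\ge-\tfrac12.\tag{20}$$

Call a step *typical* if at least $\tau m$ agents use $f^A$. We claim that if $y_t$ has nonnegative coordinates and step $t$ is typical, then $y_{t+1}$ has nonnegative coordinates.

Put $z_i=\nabla\Phi(y_t)-\alpha_t\widehat g_{i,t}$. We first check that $\|z_i\|_q\le\chi\|z_j\|_q$ for all $i,j$.

- If all $[x_{i,t}]_2<H$, then $\|z_j\|_q\ge\alpha_t$ and $\|z_i-z_j\|_q\le3\lambda\alpha_t$. The choice of $\lambda$ gives the bound.
- Otherwise some state has norm at least $H$. The states are within $4/(p-1)$ of one another, so $\|\nabla\Phi(y_t)\|_q\ge H-4/(p-1)$. Each $z_i$ is within $2$ of $\nabla\Phi(y_t)$, and the choice of $H$ gives the bound.

Agents using $f^A$ have $[z_i]_1\ge a\lambda\alpha_t$, and the others have $[z_i]_1\ge-\lambda\alpha_t$. By (18) and (19),
$$[y_{t+1}]_1\ge(\lambda\alpha_t)^{q-1}\big(\max_i\|z_i\|_q\big)^{2-q}\big[\tau a^{q-1}-(1-\tau)\chi^{q-2}\big]\ge0.$$
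All $[z_i]_2$ are nonnegative, so $[y_{t+1}]_2\ge0$ as well. This proves the claim.

Formula (18) also gives $|[x_{i,t+1}]_1|\le|[z_i]_1|$ with matching signs, so $[x_{i,t+1}]_1\ge-\lambda\alpha_t\ge-\frac12$. Hence (20) applies to all iterates and their convex combinations for as long as the steps are typical.

In (i), every step is typical. In (ii), Hoeffding's inequality bounds the probability of an atypical step by $\exp(-2m(\frac13-\tau)^2)$. A union bound completes the proof with $c_p=\min\{(\frac13-\tau)^2,\ \lambda(2-a)/6\}$. ∎

## VII. Conclusions and discussions

Separate convexity cannot simply be dropped from the theory of distributed mirror descent, but it can be weakened considerably. For unconstrained problems, and for Legendre maps with interior solutions, worst-case convergence under small constant stepsizes is equivalent to asymptotic affinity of $\nabla\Phi$. The optimal rate is equivalent to a locally Lipschitz Hessian. On compact domains with a Lipschitz mirror gradient, the modulus $J$ determines the error for every constant stepsize and horizon.

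We have not optimized the constants or the powers of $\log(1/\delta)$. Theorem 2 does not cover boundary minimizers for Legendre maps. The bound (3) concerns non-increasing stepsizes fixed in advance. Theorem 5 shows that arbitrary stepsizes in $(0,1]$ cannot repair the $p$-norm map, but we do not characterize which other maps they can repair.
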